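\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{An Elementary Proof of Second-Order Necessary Conditions for Multi-Objective Optimal Control Problems on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
{\bf Abstract}\quad We give a short proof of L. Deng's second-order necessary conditions for weak Pareto optimal solutions of control problems on Riemannian manifolds, with fixed or free terminal time. The control set is closed and convex, there are finitely many endpoint constraints, and the data are $C^2$ with local bounds that are uniform in the control. The conditions hold along each singular direction that admits a square integrable second-order adjacent control. We obtain the curvature term from the Jacobi equation, and the multiplier from a nearest-point problem on a simplex. No estimate of trajectories on the manifold, fixed point theorem or separation theorem is used. We also show that an integrability hypothesis in the fixed-time theorem can be omitted.
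\\[3mm]
{\bf Keywords}\quad weak Pareto optimal solution, second-order necessary condition, Riemannian manifold, Jacobi field, penalty method
\\[3mm]
{\bf MSC (2010)}\quad 49K15, 90C29, 58E25
\end{quote}

\section{Introduction}

Let $M$ be a smooth $n$-dimensional Riemannian manifold without boundary, with metric $\langle\cdot,\cdot\rangle$, Levi-Civita connection $\nabla$ and exponential map $\exp$. Fix a closed convex set $U\subset\R^m$, a map $f:[0,+\infty)\times M\times\R^m\to TM$ with $f(t,x,u)\in T_xM$, and an endpoint map
\[
\Phi=(\phi_{0_1},\dots,\phi_{0_r},\phi_1,\dots,\phi_j,\psi):M\times M\to\R^{r}\times\R^j\times\R^k .
\]
Its first $r$ components form the objective $\phi_0$. We study two problems.

\begin{description}
\item[$(MP)_{r,T}$] For a given $T>0$, minimize $\phi_0(x(0),x(T))$ over measurable $u:[0,T]\to U$ and absolutely continuous $x:[0,T]\to M$ with
\begin{gather}
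\dot x(t)=f(t,x(t),u(t))\quad\text{a.e. on }[0,T],\label{state}\\
\phi_i(x(0),x(T))\le0\quad(1\le i\le j),\qquad \psi(x(0),x(T))=0.\label{end}
\end{gather}
\item[$(MP)_r$] The same problem, with $T>0$ as a further unknown.
\end{description}

\begin{definition}
A pair $(u,x)$, or a triple $(u,x,T)$ in the second problem, is admissible if it meets the above requirements. It is weak Pareto optimal if, in addition, no admissible competitor makes all $r$ components of the objective strictly smaller.
\end{definition}

For $M=\R^n$, second-order conditions for multi-objective control problems can be found in \cite{kty}. For a single objective on a manifold, conditions containing the curvature tensor were obtained in \cite{cdz,dz,dc}. The results for $(MP)_{r,T}$ and $(MP)_r$ are due to Deng \cite[Theorems 2.2 and 2.4]{deng}. Our purpose is to prove these two theorems more simply.

The proof in \cite{deng} has two substantial parts. The first is a second-order expansion of trajectories on $M$. It is imported from \cite[Proposition 3.1]{dc}, which in turn uses the calculus of the Riemannian distance from \cite{cdz}, and it is followed by a covariant expansion of the endpoint map. The second part treats the equality constraints by repeated separation of convex sets and Brouwer's fixed point theorem.

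We replace the first part by a computation at one fixed time. Instead of estimating trajectories on $M$, we write the vector field in normal coordinates that move with the optimal state. The velocity of this chart is a Jacobi field, and subtracting it from $f$ produces exactly the curvature term (Lemma \ref{jet}). The rest of the argument takes place in $\R^n$. We replace the second part by minimizing a distance. Optimality keeps the rescaled endpoint values of a simplex of variations outside a fixed cone. The directions of the shortest segments from these values to the cone accumulate at the required vector (Lemma \ref{near}).

Several ingredients are borrowed. Normal coordinates along a curve go back to Fermi and are familiar from the theory of diffusions \cite{fk,tw}. The quantities estimated in \cite{dc} are these coordinates of a perturbed trajectory. The control variations, the invariance property in Step 3 of the main proof, and the change of time are standard and also appear in \cite{deng}. The nearest-point argument is a variant of McShane's penalty method \cite{mc}. Passing from finitely many variations to all of them by compactness is classical; see \cite{do}. Finally, Proposition \ref{drop} follows the known idea of approximating a critical direction while preserving finitely many linear constraints; compare \cite{wa}.

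Section 2 states the results and Section 3 proves them. The Appendix removes a hypothesis from the fixed-time theorem. It is used for the free-time theorem, but is not needed for \cite[Theorem 2.2]{deng}.

\section{Main results}

\subsection{Notations and assumptions}

Our sign conventions agree with \cite{deng}:
\[
R(X,Y)Z=\nabla_X\nabla_YZ-\nabla_Y\nabla_XZ-\nabla_{[X,Y]}Z,\qquad
R(X,Y,Z,W)=\langle R(X,Y)Z,W\rangle .
\]
The vector dual to a covector $p$ is written $\tilde p$. For $u\in U$, the adjacent sets of first and second order are the closed sets
\begin{align*}
T^\flat_U(u)&=\{v\in\R^m\mid \dist_U(u+\ep v)=o(\ep)\text{ as }\ep\to0^+\},\\
T^{\flat(2)}_U(u,v)&=\{\sigma\in\R^m\mid \dist_U(u+\ep v+\ep^2\sigma)=o(\ep^2)\text{ as }\ep\to0^+\}.
\end{align*}

Given an admissible pair $(\bar u,\bar x)$ on $[0,T]$, the symbol $[t]$ means evaluation at $(t,\bar x(t),\bar u(t))$. For $\zeta=(X,w)\in T_{\bar x(t)}M\times\R^m$, put
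\begin{align*}
f'[t]\zeta&=\nabla_xf[t]X+\nabla_uf[t]w,\\
f''[t](\zeta,\zeta)&=\nabla_x^2f[t](X,X)+2\nabla_u\nabla_xf[t](X,w)+\nabla_u^2f[t](w,w).
\end{align*}
These are the first two covariant derivatives of $s\mapsto f(t,\exp_{\bar x(t)}sX,\bar u(t)+sw)$ at $s=0$. For a function $\varphi$ on $M\times M$ and a vector field $X$ along $\bar x$, we similarly write $D\varphi(X)$ and $D^2\varphi(X)$ for the first two derivatives at $s=0$ of
\[
s\mapsto\varphi\big(\exp_{\bar x(0)}sX(0),\,\exp_{\bar x(T)}sX(T)\big).
\]

We use one assumption for each problem. Derivatives in $x$ are covariant.
\begin{description}
\item[$(H)$] $\Phi$ is $C^2$. The map $f$ is measurable in $t$, and is $C^2$ in $(x,u)$ for $t$ in a set $J$ of full measure in $[0,T]$. For every compact $C\subset M$, the map $f$ and its first two derivatives in $(x,u)$ are bounded on $J\times C\times U$.
\item[$(H')$] $\Phi$ and $f$ are $C^2$. For every compact $C\subset[0,+\infty)\times M$, the map $f$ and its first two derivatives in $(t,x,u)$ are bounded on $C\times U$.
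\end{description}

\begin{rem}
Assumptions $(A1)$ and $(A2)$ of \cite{deng} imply $(H)$. Their Lipschitz conditions bound $\nabla_xf$ and $\nabla_x^2f$, the bound on $f$ at one point then bounds $f$ locally, and the remaining bounds are assumed there. Likewise $(A2')$, with either $(A1)$ or $(A1')$, implies $(H')$. In \cite{deng}, trajectories of $(MP)_r$ are defined on $[0,+\infty)$. This gives the same optimal solutions, since there $M$ is complete and $f$ grows at most linearly, so every trajectory on $[0,T]$ can be continued.
\end{rem}

\subsection{Necessary conditions for problem $(MP)_{r,T}$}

Let $H(t,x,p,u)=p(f(t,x,u))$ for $p\in T_x^*M$, and let $\mathcal L_\ell=\ell\cdot\Phi$ for $\ell\in\R^{r+j+k}$. As in \cite{dc}, a derivative of $H$ in $(t,x,u)$ means $p$ applied to the same derivative of $f$. The active indices are
\[
I_A=\{0_1,\dots,0_r\}\cup\{i\in\{1,\dots,j\}\mid\phi_i(\bar x(0),\bar x(T))=0\}.
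\]
Throughout, $i$ ranges over $0_1,\dots,0_r,1,\dots,j$.

\begin{definition}\label{mult}
A vector $\ell\in\R^{r+j+k}\setminus\{0\}$ is a Lagrangian multiplier if $\ell_i\le0$ for $i\in I_A$, $\ell_i=0$ for $i\notin I_A$, and there is a covector field $p^\ell$ along $\bar x$ such that
\begin{gather}
\nabla_{\dot{\bar x}}p^\ell=-p^\ell\circ\nabla_xf[t]\ \text{ a.e.},\qquad p^\ell(T)=d_2\mathcal L_\ell(\bar x(0),\bar x(T)),\label{adj}\\
p^\ell(0)=-d_1\mathcal L_\ell(\bar x(0),\bar x(T)),\label{trans}\\
\nabla_uH\{t;\ell\}(w(t))\le0\ \text{ a.e., whenever $w\in L^2$ and $w(t)\in T^\flat_U(\bar u(t))$ a.e.}\label{first}
\end{gather}
Here $\{t;\ell\}$ means evaluation at $(t,\bar x(t),p^\ell(t),\bar u(t))$.
\end{definition}

\begin{definition}\label{sing}
A function $v\in L^2(0,T;\R^m)$ is a singular direction, with associated vector field $X$ along $\bar x$, if $v(t)\in T^\flat_U(\bar u(t))$ a.e. and
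\begin{gather}
\nabla_{\dot{\bar x}}X=f'[t](X,v)\quad\text{a.e.},\label{lin}\\
D\phi_i(X)\le0\quad(i\in I_A),\qquad D\psi(X)=0.\label{crit}
\end{gather}
For such a direction we set
\begin{align*}
I_A'&=\{i\in I_A\mid D\phi_i(X)=0\},\\
\mathcal S_T&=\{\sigma\in L^2(0,T;\R^m)\mid\sigma(t)\in T_U^{\flat(2)}(\bar u(t),v(t))\text{ a.e.}\}.
\end{align*}
\end{definition}

With all derivatives of $H$ taken at $\{t;\ell\}$, define
\begin{equation}\label{J}
\begin{split}
\mathcal J_\ell(v,X,\sigma)=\int_0^T\Big(&2\nabla_uH(\sigma)+\nabla_x^2H(X,X)+2\nabla_u\nabla_xH(X,v)\\
&+\nabla_u^2H(v,v)-R(\tilde p^\ell,X,f[t],X)\Big)dt+D^2\mathcal L_\ell(X).
\end{split}
\end{equation}
The following statement contains \cite[Theorem 2.2]{deng}.

\begin{theorem}\label{fixed}
Assume $(H)$, and let $(\bar u,\bar x)$ be weak Pareto optimal for $(MP)_{r,T}$. Let $v$ be a singular direction with associated field $X$ and $\mathcal S_T\ne\emptyset$. Suppose that, for some $\eta\in L^2(0,T)$ and $\alpha>0$,
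\begin{equation}\label{eta}
\dist_U(\bar u(t)+\ep v(t))\le\ep^2\eta(t)\qquad\text{for }\ep\in[0,\alpha]\text{ and a.e. }t.
\end{equation}
Then there is a Lagrangian multiplier $\ell$, with $\ell_i=0$ for $i\notin I_A'$, such that
\begin{equation}\label{second}
\mathcal J_\ell(v,X,\sigma)\le0\qquad\text{for all }\sigma\in\mathcal S_T.
\end{equation}
\end{theorem}

\begin{proposition}\label{drop}
Theorem \ref{fixed} remains true without hypothesis \eqref{eta}.
\end{proposition}

\begin{rem}
Condition \eqref{eta} does not follow from $\mathcal S_T\ne\emptyset$. For $U=[0,+\infty)$, $\bar u(t)=t$ and $v=-1$ we have $\mathcal S_T=L^2(0,T)$, while the choice $\ep=2t$ forces $\eta(t)\ge1/(4t)$ near $t=0$. The free-time theorem of \cite{deng} is stated without a condition like \eqref{eta}, so we use Proposition \ref{drop} to obtain it in full.
\end{rem}

\subsection{Necessary conditions for problem $(MP)_r$}

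For an admissible triple $(\bar u,\bar x,\bar T)$, we use the preceding notations with $T=\bar T$.

\begin{definition}
A Lagrangian multiplier for $(MP)_r$ is a vector $\ell$ as in Definition \ref{mult} that also satisfies
\begin{equation}\label{ham}
H\{t;\ell\}+\int_t^{\bar T}\nabla_tH\{s;\ell\}\,ds=0\quad\text{a.e. on }[0,\bar T].
\end{equation}
A pair $(\xi,v)\in L^2(0,\bar T;\R\times\R^m)$ is a singular direction for $(MP)_r$, with associated field $X$, if Definition \ref{sing} holds with \eqref{lin} replaced by
\begin{equation}\label{lint}
\nabla_{\dot{\bar x}}X=f'[t](X,v)+\beta\,\nabla_tf[t]+\dot\beta\,f[t],\qquad
\beta(t)=\frac1{\bar T}\int_0^t\xi(s)\,ds .
\end{equation}
\end{definition}

The next statement contains \cite[Theorem 2.4]{deng}.

\begin{theorem}\label{free}
Assume $(H')$, and let $(\bar u,\bar x,\bar T)$ be weak Pareto optimal for $(MP)_r$. Let $(\xi,v)$ be a singular direction with associated field $X$ and $\mathcal S_{\bar T}\ne\emptyset$. Then there is a Lagrangian multiplier $\ell$ for $(MP)_r$, with $\ell_i=0$ for $i\notin I_A'$, such that, for all $\sigma\in\mathcal S_{\bar T}$,
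\begin{equation}\label{secondt}
\begin{split}
\mathcal J_\ell(v,X,\sigma)+\int_0^{\bar T}\Big(&\beta^2\nabla_t^2H+2\beta\nabla_x\nabla_tH(X)+2\beta\nabla_u\nabla_tH(v)\\
&+2\dot\beta\big(\beta\nabla_tH+\nabla_xH(X)+\nabla_uH(v)\big)\Big)dt\le0 .
\end{split}
\end{equation}
\end{theorem}

\section{Proofs of the main results}

\subsection{The case of problem $(MP)_{r,T}$}

We work under the assumptions of Theorem \ref{fixed}. Apart from the symmetries of $\nabla$ and $R$, we need two textbook facts \cite[Chapters 5 and 10]{lee}. The Christoffel symbols of normal coordinates vanish at the centre. The variation field $V$ of a family of geodesics $\gamma$ satisfies the Jacobi equation $V''+R(V,\gamma')\gamma'=0$.

\subsubsection{Three lemmas}

Let $P_t:\R^n\to T_{\bar x(t)}M$ be a parallel orthonormal frame along $\bar x$. We identify $T_{\bar x(t)}M$ with $\R^n$ through $P_t$, so that $\nabla_{\dot{\bar x}}$ becomes $d/dt$. By compactness of $[0,T]$, there is $\delta>0$ such that, for $|y|\le\delta$, the point
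\[
E(t,y)=\exp_{\bar x(t)}(P_ty)
\]
is defined and $\partial_yE(t,y)$ is invertible. Set
\begin{equation}\label{g}
g(t,y,u)=\partial_yE(t,y)^{-1}\big(f(t,E(t,y),u)-\partial_tE(t,y)\big).
\end{equation}
The point $E(t,y)$ depends smoothly on $(P_t,y)$, and $t\mapsto P_t$ is a Lipschitz curve in the frame bundle because $f[\cdot]$ is essentially bounded. Hence $g$ is defined for a.e. $t$, is measurable in $t$ and is $C^2$ in $(y,u)$. By $(H)$, its first two derivatives in $(y,u)$ are uniformly bounded for $|y|\le\delta$ and $u\in U$. By the chain rule, every solution of
\begin{equation}\label{y}
\dot y=g(t,y,u(t)),\qquad |y|\le\delta,
\end{equation}
gives a solution $x(t)=E(t,y(t))$ of \eqref{state}. For $g$, primes denote derivatives in $(y,u)$ and $[t]$ means evaluation at $(t,0,\bar u(t))$.

\begin{lem}\label{jet}
For a.e. $t$ and all $\zeta=(y,w)\in\R^n\times\R^m$,
\[
g[t]=0,\qquad g'[t]\zeta=f'[t]\zeta,\qquad g''[t](\zeta,\zeta)=f''[t](\zeta,\zeta)+R(f[t],y)y .
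\]
\end{lem}

\begin{proof}
Fix $t\in J$ at which the frame is differentiable, its covariant derivative is zero, and $\dot{\bar x}(t)=f[t]$. The field $V(s)=(\partial_tE)(t,sy)$ is the variation field of the geodesics $\gamma(s)=E(t,sy)$. It depends only on $P_t$ and $\dot P_t$, so in computing it we may replace the frame by a smooth curve with the same position and velocity at $t$. Thus $V$ is a Jacobi field, with $V(0)=f[t]$ and $V'(0)=\nabla_{\dot{\bar x}}(P_ty)=0$.

Identify the tangent spaces along $\gamma$ with $\R^n$ by parallel translation. The two facts above give
\[
V(s)=f[t]-\tfrac{s^2}2R(f[t],y)y+o(s^2),\qquad (\partial_yE)(t,sy)=\mathrm{Id}+o(s),
\]
and Taylor's formula gives
\[
f(t,\gamma(s),\bar u(t)+sw)=f[t]+sf'[t]\zeta+\tfrac{s^2}2f''[t](\zeta,\zeta)+o(s^2).
\]
Inserting these in \eqref{g}, we obtain
\[
g(t,sy,\bar u(t)+sw)=sf'[t]\zeta+\tfrac{s^2}2\big(f''[t](\zeta,\zeta)+R(f[t],y)y\big)+o(s^2).\qedhere
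\]
\end{proof}

Write $A=\partial_yg[t]$, $B=\partial_ug[t]$ and $Q=g''[t]((X,v),(X,v))$. Then $A$ and $B$ are bounded, $Q$ is integrable, and \eqref{lin} reads $\dot X=AX+Bv$. For $(W,\sigma)\in\R^n\times\mathcal S_T$, let $Y^{W,\sigma}$ solve
\begin{equation}\label{Y}
\dot Y=AY+B\sigma+\tfrac12Q,\qquad Y(0)=W.
\end{equation}

Take finitely many pairs $(W_\nu,\sigma_\nu)\in\R^n\times\mathcal S_T$, $1\le\nu\le N$, with corresponding solutions $Y_\nu$. Let $\Delta=\{\lambda\in[0,1]^N\mid\sum\lambda_\nu=1\}$. A subscript $\lambda$ denotes a convex combination, as in $Y_\lambda=\sum\lambda_\nu Y_\nu$. We call a family of maps from $\Delta$ to a normed space, indexed by $\ep$, \emph{negligible} if both their supremum norms and their Lipschitz constants tend to zero as $\ep\to0^+$.

\begin{lem}\label{expand}
For all small $\ep>0$ and all $\lambda\in\Delta$, equation \eqref{y} has, for a suitable $U$-valued control, a solution on $[0,T]$ of the form
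\[
y^\ep(\cdot,\lambda)=\ep X+\ep^2\big(Y_\lambda+\rho^\ep(\cdot,\lambda)\big),
\]
where the family $\lambda\mapsto\rho^\ep(\cdot,\lambda)\in C([0,T];\R^n)$ is negligible.
\end{lem}

\begin{proof}
Write the point of $U$ nearest to $\bar u+\ep v+\ep^2\sigma_\nu$ as $\bar u+\ep v+\ep^2\sigma_\nu^\ep$. It is measurable in $t$, since the projection onto $U$ is continuous. By the definition of $\mathcal S_T$ and \eqref{eta},
\begin{equation}\label{proj}
\sigma_\nu^\ep\to\sigma_\nu\ \text{ a.e.},\qquad|\sigma_\nu^\ep-\sigma_\nu|\le\eta+|\sigma_\nu| .
\end{equation}
We use the control $\bar u+\ep v+\ep^2\sigma_\lambda^\ep$, which is $U$-valued by convexity. Put $G(t,(y,w))=g(t,y,\bar u(t)+w)-Ay-Bw$. Substituting $y=\ep X+\ep^2(Y_\lambda+\rho)$ turns \eqref{y} into
\begin{equation}\label{rho}
\dot\rho=A\rho+h_\ep(t,\rho,\lambda),
\end{equation}
where
\[
h_\ep=\ep^{-2}G(t,\ep\zeta)-\tfrac12Q+B(\sigma^\ep_\lambda-\sigma_\lambda),\qquad
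\zeta=(X,v)+\ep(Y_\lambda+\rho,\sigma_\lambda^\ep).
\]

Let $m_\ep(t)$ be the maximum of $|h_\ep|+|\partial_{(\rho,\lambda)}h_\ep|$ over $|\rho|\le1$ and $\lambda\in\Delta$. We claim that $\mu_\ep=\int_0^Tm_\ep\,dt\to0$. Put $\omega=1+|v|+\eta+\sum|\sigma_\nu|\in L^2$. Then $|\zeta|\le C\omega$ and $|\partial_{(\rho,\lambda)}\zeta|\le C\ep\omega$, with constants $C$ independent of $t,\ep,\rho,\lambda$. For small $\ep$, the segment from $(0,\bar u)$ to $(0,\bar u)+\ep\zeta$ lies in $\{|y|\le\delta\}\times U$, where $g''$ is bounded. Since $G$ and $G'$ vanish at the origin,
\[
|\ep^{-2}G(t,\ep\zeta)|\le C\omega^2,\qquad
\big|\partial_{(\rho,\lambda)}\big(\ep^{-2}G(t,\ep\zeta)\big)\big|\le C\ep\omega^2 .
\]
For a.e. $t$, Taylor's formula also gives $\ep^{-2}G(t,\ep\zeta)\to\frac12Q(t)$, uniformly in $(\rho,\lambda)$. Together with \eqref{proj}, this shows that $m_\ep\le C\omega^2$ and $m_\ep\to0$ a.e. The claim follows by dominated convergence.

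By Gronwall's inequality, the solution $\rho^\ep(\cdot,\lambda)$ of \eqref{rho} starting at $0$ is bounded by $C\mu_\ep$ as long as it stays in the unit ball. For small $\ep$ it therefore exists on $[0,T]$ with this bound. The difference $z$ of the solutions for $\lambda$ and $\lambda'$ satisfies $|\dot z|\le(|A|+m_\ep)|z|+m_\ep|\lambda-\lambda'|$. The same inequality gives $|z|\le C\mu_\ep|\lambda-\lambda'|$.
\end{proof}

\begin{lem}\label{near}
Let $K\subset\R^d$ be nonempty, closed and convex, let $F:\Delta\to\R^d$ be affine, and let $e_\ep:\Delta\to\R^d$ be negligible. If $F+e_\ep$ takes no value in $K$ for all small $\ep$, then there is a unit vector $\ell$ such that
\[
\ell\cdot F(\lambda)\le\ell\cdot\kappa\qquad\text{for all }(\lambda,\kappa)\in\Delta\times K .
\]
\end{lem}

\begin{proof}
Let $c_\ep\to0$ bound the supremum norm and the Lipschitz constant of $e_\ep$. Choose $(\lambda^*,\kappa^*)$ minimizing $|\kappa-F(\lambda)-e_\ep(\lambda)|$ on $\Delta\times K$. The vector $a=\kappa^*-F(\lambda^*)-e_\ep(\lambda^*)$ is nonzero; put $\ell_\ep=a/|a|$.

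Given $(\lambda,\kappa)$, let $b=\kappa-F(\lambda)-e_\ep(\lambda^*)$, and move a fraction $s\in(0,1]$ of the way from $(\lambda^*,\kappa^*)$ to $(\lambda,\kappa)$. As $\operatorname{diam}\Delta\le2$, minimality gives
\[
|a|\le|a+s(b-a)|+2sc_\ep .
\]
Differentiating at $s=0$ yields $\ell_\ep\cdot b\ge|a|-2c_\ep$, and hence $\ell_\ep\cdot(\kappa-F(\lambda))\ge-3c_\ep$. Any limit point of $\ell_\ep$ as $\ep\to0^+$ has the required property.
\end{proof}

\subsubsection{Proof of Theorem \ref{fixed}}

After subtracting a constant, we may assume $\phi_0(\bar x(0),\bar x(T))=0$. Let $\Psi=((\phi_i)_{i\in I_A'},\psi)$, written in the normal coordinates $(E(0,\cdot),E(T,\cdot))$. Then $D\Psi$ and $D^2\Psi$ are the ordinary differentials of $\Psi$ at the origin, and $\Psi(0)=0=D\Psi(X)$. Set
\[
K=(-\infty,0]^{I_A'}\times\{0\},\qquad\Gamma(W,\sigma)=D\Psi(Y^{W,\sigma})+\tfrac12D^2\Psi(X).
\]
Let $\mathbf 1$ be the vector with entries $1$ in the positions $I_A'$ and $0$ in the positions of $\psi$.

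\smallskip
{\it Step 1. The vector $\ell$.} Take finitely many pairs $(W_\nu,\sigma_\nu)$. By Taylor's formula, the maps $b\mapsto\ep^{-2}\Psi\big(\ep(X(0),X(T))+\ep^2b\big)$ converge to $b\mapsto\Psi'(0)b+\frac12D^2\Psi(X)$ in $C^1$ on bounded sets. Lemma \ref{expand} therefore gives
\begin{equation}\label{resc}
\ep^{-2}\Psi\big(y^\ep(0,\lambda),y^\ep(T,\lambda)\big)+\ep\mathbf 1=\sum_\nu\lambda_\nu\Gamma(W_\nu,\sigma_\nu)+e_\ep(\lambda),
\end{equation}
with $e_\ep$ negligible.

If $i\notin I_A'$, then either $\phi_i(\bar x(0),\bar x(T))<0$, or this value is zero and $D\phi_i(X)<0$. In both cases $\phi_i$ is negative at the endpoints of the trajectory $E(t,y^\ep(t,\lambda))$, for all small $\ep$ and all $\lambda$. If the left side of \eqref{resc} lay in $K$, the remaining $\phi_i$ would be negative as well, and $\psi$ would vanish. This would contradict weak Pareto optimality. So Lemma \ref{near} applies, and shows that any finitely many of the compact sets
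\[
\{\ell\mid|\ell|=1,\ \ell\cdot\Gamma(W,\sigma)\le\ell\cdot\kappa\text{ for all }\kappa\in K\},\qquad(W,\sigma)\in\R^n\times\mathcal S_T,
\]
have a common point. Hence all of them have a common point $\ell$. Since $\ell\cdot\kappa$ is bounded below on $K$, we have $\ell_i\le0$ for $i\in I_A'$. Taking $\kappa=0$ gives $\ell\cdot\Gamma\le0$. We extend $\ell$ to $\R^{r+j+k}$ by $\ell_i=0$ for $i\notin I_A'$.

\smallskip
{\it Step 2. Transversality and the second-order inequality.} Define $p=p^\ell$ by \eqref{adj}, so that $\dot p=-pA$. By \eqref{Y}, $\frac d{dt}(pY^{W,\sigma})=pB\sigma+\frac12pQ$. Thus, with $d_1\mathcal L_\ell$ taken at $(\bar x(0),\bar x(T))$, the inequality $\ell\cdot\Gamma(W,\sigma)\le0$ becomes
\[
\big(d_1\mathcal L_\ell+p(0)\big)W+\int_0^T\big(pB\sigma+\tfrac12pQ\big)dt+\tfrac12D^2\mathcal L_\ell(X)\le0 .
\]
As $W\in\R^n$ is arbitrary and $\mathcal S_T\ne\emptyset$, its coefficient is zero, which is \eqref{trans}. The remaining terms equal $\frac12\mathcal J_\ell(v,X,\sigma)$, by Lemma \ref{jet} and the identity $p(R(f[t],X)X)=-R(\tilde p,X,f[t],X)$. This proves \eqref{second}.

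\smallskip
{\it Step 3. The first-order inequality.} Fix $\sigma\in\mathcal S_T$. For a.e. $t$ there are points $u_\ep=\bar u+\ep v+\ep^2\sigma+o(\ep^2)$ of $U$. If $b\in U$ and $c\ge0$, then $u_\ep+c\ep^2(b-u_\ep)\in U$ for small $\ep$. Hence $\sigma+c(b-\bar u)\in T_U^{\flat(2)}(\bar u,v)$. Every element of $T_U^\flat(\bar u)$ is a limit of vectors $c(b-\bar u)$, so
\[
\sigma(t)+T_U^\flat(\bar u(t))\subset T_U^{\flat(2)}(\bar u(t),v(t))\quad\text{a.e.}
\]
Let $w$ be as in \eqref{first}, and let $\chi$ be the indicator function of $\{t\mid pBw>0\}$. Then $\sigma+c\chi w\in\mathcal S_T$ for all $c>0$. Inserting this in \eqref{second} and letting $c\to+\infty$ gives $\int_0^T\chi\,pBw\,dt\le0$. Thus \eqref{first} holds, and $\ell$ is a Lagrangian multiplier. \hfill$\Box$

\subsection{The case of problem $(MP)_r$}

{\it Proof of Theorem \ref{free}.} Extend $f$ to $t<0$ by the reflection $6f(-t,\cdot)-8f(-2t,\cdot)+3f(-3t,\cdot)$. The extension is $C^2$ and has the local bounds in $(H')$. On the fixed interval $[0,\bar T]$, consider the system
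\begin{equation}\label{aug}
\dot\tau=a,\qquad\dot x=a\,f(\tau,x,u),\qquad(a,u)\in[\tfrac12,\tfrac32]\times U,
\end{equation}
on the Riemannian product $\R\times M$. Keep the objective and the constraints \eqref{end}, and add the constraint $\tau(0)=0$. This problem satisfies $(H)$.

For any admissible solution, $\tau$ is a bi-Lipschitz map onto $[0,\tau(\bar T)]$. So $(u\circ\tau^{-1},x\circ\tau^{-1},\tau(\bar T))$ is admissible for $(MP)_r$ and has the same endpoints in $M$. Consequently the control $(1,\bar u)$ with the state $(t,\bar x(t))$ is weak Pareto optimal for \eqref{aug}. By \eqref{lint} and $\beta(0)=0$, the pair $(\dot\beta,v)$ is a singular direction with associated field $(\beta,X)$. Since $1$ is interior to $[\frac12,\frac32]$, the function $(0,\sigma)$ is second-order adjacent for every $\sigma\in\mathcal S_{\bar T}$.

Proposition \ref{drop} provides a multiplier $(\ell,\ell_\tau)$ with $\ell_i=0$ for $i\notin I_A'$. The Hamiltonian of \eqref{aug} is $a\,(q+H(\tau,x,p,u))$, so the adjoint field is $(q,p^\ell)$, where
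\[
q(t)=\int_t^{\bar T}\nabla_tH\{s;\ell\}\,ds,\qquad q(0)=-\ell_\tau .
\]
If $\ell=0$, then $p^\ell$, $q$ and $\ell_\tau$ all vanish. Hence $\ell\ne0$. The first-order inequality gives \eqref{ham} in the directions $(\pm1,0)$, and \eqref{first} in the directions $(0,w)$.

Finally, the factor $\R$ contributes no curvature, and the constraint $\tau(0)=0$ has zero Hessian. With $Z=(\beta,X,v)$ and primes denoting derivatives in $(t,x,u)$, the second derivative of the new Hamiltonian along our direction is $H''(Z,Z)+2\dot\beta\,H'Z$. Therefore \eqref{second}, written for \eqref{aug} and $(0,\sigma)$, is \eqref{secondt}. \hfill$\Box$

\section{Appendix}

{\it Proof of Proposition \ref{drop}.} We truncate $v$ without moving the endpoints of $X$. The matrices $A$ and $B$ are those of Section 3.1; their definition does not involve \eqref{eta}. Consider the measurable sets
\[
\Omega_N=\{t\in[0,T]\mid\dist_U(\bar u(t)+\ep v(t))\le N\ep^2\text{ for all }\ep>0\},
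\]
with indicator functions $\chi_N$. For a.e. $t$, this distance is at most $\ep|v(t)|$, and it is $O(\ep^2)$ as $\ep\to0^+$ because $\mathcal S_T\ne\emptyset$. So the $\Omega_N$ increase to a set of full measure.

For $\theta\in L^\infty(0,T)$, let $\Lambda\theta=z(T)$, where $\dot z=Az+\theta Bv$ and $z(0)=0$. The subspaces $V_N=\{\Lambda\theta\mid\theta=0\text{ outside }\Omega_N\}$ of $\R^n$ increase, so they equal $V_{N_0}$ from some index $N_0$ on. By dominated convergence, $\Lambda\chi_N\to\Lambda1$. Hence the vectors $\Lambda(1-\chi_N)$ lie in $V_{N_0}$ and tend to zero. Applying a linear right inverse of $\Lambda$ on $V_{N_0}$, we get functions $b_N$ that vanish outside $\Omega_{N_0}$ and satisfy $\Lambda b_N=\Lambda(1-\chi_N)$ and $\|b_N\|_\infty\to0$. Put $\theta_N=\chi_N+b_N$. Then $\theta_N\to1$ a.e. and, for large $N$,
\[
0\le\theta_N\le2\chi_N,\qquad\Lambda\theta_N=\Lambda1 .
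\]

Let $v_N=\theta_Nv$, and let $X_N$ solve \eqref{lin} with $v_N$ in place of $v$ and $X_N(0)=X(0)$. Then $X_N(T)=X(T)$, so $v_N$ is a singular direction with the same set $I_A'$. It satisfies \eqref{eta} with $\eta=4N$. Rescaling $\ep$ shows that $\theta_N^2\sigma\in T_U^{\flat(2)}(\bar u,v_N)$ a.e. for every $\sigma\in\mathcal S_T$. Theorem \ref{fixed} thus gives Lagrangian multipliers $\ell^N$ of unit length, with $\ell^N_i=0$ for $i\notin I_A'$, such that
\[
\mathcal J_{\ell^N}(v_N,X_N,\theta_N^2\sigma)\le0\qquad\text{for all }\sigma\in\mathcal S_T .
\]
Along a subsequence, $\ell^N$ converges to a unit vector $\ell$. The solution of \eqref{adj} depends linearly on $\ell$, so $p^{\ell^N}\to p^\ell$ uniformly, and $\ell$ is a Lagrangian multiplier with $\ell_i=0$ for $i\notin I_A'$. Moreover, $v_N\to v$ and $\theta_N^2\sigma\to\sigma$ in $L^2$, and $X_N\to X$ uniformly. Passing to the limit in \eqref{J} gives \eqref{second}. \hfill$\Box$

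\end{document}
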